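\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf A Short Proof of Optimality in\\ Network Pairwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two networks are observed on a common set of nodes, and the question is whether
the same edge probabilities generated both. For the Degree-Corrected
Mixed-Membership (DCMM) model, Jin, Ke, Luo and Ma showed that their Interlacing
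Balance Measure (IBM) is asymptotically $N(0,1)$ under the null and attains the
optimal phase transition. We give a short, self-contained proof of this result,
under the same conditions and with all the accompanying moment bounds. Normality
comes from comparing IBM, moment by moment, with a sum of independent Gaussians,
and the comparison only requires counting nodes. One covariance identity gives
the variance bounds. The lower bound comes from splitting even graphs into cycles.

Directed networks need no separate analysis. A directed network is an undirected
one on twice as many nodes, which also explains its limiting null $N(0,1/2)$.
Along the way we supply a condition on pure nodes that is missing from the
original statement about the least favorable configuration.
\end{abstract}

\noindent{\bf Keywords}. Bipartite dilation, DCMM, method of moments, phase
transition, signed cycles.

\tableofcontents

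\section{Introduction}\label{sec:intro}

This paper concerns the pairwise comparison of networks. From one observation of
each of two independent networks on the nodes $1,\ldots,n$, we must decide whether
their edge probabilities agree. The question arises when a communication network
is followed over time, or when gene networks of cases and controls are compared.
A useful test has to cope with sparsity, very unequal degrees, and nodes that
belong to several communities.

We begin with the directed model. The adjacency matrix $A$ has zero diagonal and
independent Bernoulli entries, with
\begin{equation}\label{model}
\PP(A_{ij}=1)=\Omega_{ij}\quad(i\neq j),\qquad \Omega=\Theta\Pi P\Gamma'Z .
\end{equation}
Here $\Theta=\diag(\theta)$ and $Z=\diag(\zeta)$ hold positive degree parameters,
the rows of $\Pi,\Gamma\in\mathbb{R}^{n\times K}$ are probability vectors, and
$P\in\mathbb{R}^{K\times K}$ is nonnegative. This is the {\it directed-DCMM}. In the
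undirected model, the {\it DCMM}, we have $\zeta=\theta$, $\Gamma=\Pi$ and $P=P'$,
and $A$ is symmetric with independent entries above the diagonal. Node $i$ is
{\it pure} in community $k$ if $\Pi_{ik}=1$.

The second network $\wt A$ is of the same type and independent of $A$. Its
parameters carry a tilde, and all parameters may depend on $n$. The hypotheses are
\[
H_0:\ \Omega=\wt\Omega\qquad\text{versus}\qquad H_1:\ \Omega\neq\wt\Omega .
\]
Put $\Delta=\Omega-\wt\Omega$, and let $\lambda_1,\tilde\lambda_1,\delta_1$ be the
largest singular values of $\Omega,\wt\Omega,\Delta$. \citet{JKLM} introduced the
IBM test and proved that (1) its limiting null is an explicit normal law, (2) its
power tends to one if $\delta_1^2/(\lambda_1+\tilde\lambda_1)\to\infty$, and (3) no
test succeeds uniformly if this ratio is allowed to tend to zero. Our aim is a
short and elementary proof of all three, for both types of network.

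\subsection{Literature review and our contributions}

The closest work is \citet{JKLM}. The statistic, the theorems of
Section~\ref{sec:main} and the least favorable configuration are theirs. Their
proofs occupy about forty pages of supplement and treat the two models separately.
Four variances are each split into five or six terms, which are bounded one at a
time. Normality is obtained from the martingale central limit theorem, by
controlling the variance of the conditional variance and a conditional fourth
moment; this is written out for the directed case. The lower bounds use a tail
inequality for Rademacher chaos.

Signed cycle counts also appear in one-sample testing \citep{BDER,JKL}. More
recently, \citet[Theorem~2.1]{JKTW} proved their normality, for any fixed length,
when $\Omega$ is dominated by a rank-one matrix. We work under a domination
assumption of the same kind. Their proof again verifies the conditions of the
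martingale theorem, and concerns a single undirected network.

The method of moments is a classical route to the normality of subgraph counts
\citep{Ruc}. \citet{Ban} applied it to signed cycles in Erd\H{o}s--R\'enyi and
two-block models, using Wick's formula and the combinatorics of \citet{AZ}. The
principle behind our Lemma~\ref{lem:clt}, that only paired cycles survive, is the
one used there. Those models have no degree heterogeneity. On the other hand,
Banerjee lets the cycle length grow, which calls for an enumeration that we can
avoid. One could instead appeal to the fourth moment theorem of \citet{dJ}, but our
argument is no longer for all moments than for the fourth.

Our other devices are also standard: the symmetric dilation of a matrix \citep{HJ},
the $\chi^2$ method for mixtures \citep{IS}, and the high-temperature expansion of
the Ising model in even subgraphs and cycles (see, e.g., \citealp{ALR}). What we
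contribute is a proof in which they remove nearly all of the computation.

{\it\underline{(1). Normality by counting nodes}}. Every node of a union of cycles
has degree at least two, so it contributes at most a factor of order
$\|\theta\|^2$, however unequal the degrees are. We need no martingale, no list of
graph shapes, and no count of pairings.

{\it\underline{(2). One variance bound}}. A single lemma replaces the four
term-by-term variance calculations.

{\it\underline{(3). One argument for both models}}. The directed case reduces to the
undirected one, in the upper bounds and in the $\chi^2$ bound. The latter takes
one display and no concentration inequality.

We use no lemma from the papers above. Beyond Chebyshev's inequality and
Slutsky's theorem, the only limit theorem we quote is that convergence of all
moments to those of $N(0,1)$ implies convergence in law
\citep[Theorem~30.2]{Bil}. One auxiliary assertion of \citet{JKLM} is false as
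written and is proved here in corrected form (Remark~1). The correction does not
affect the minimax bounds or the phase transition.

\subsection{The IBM statistic as a sum over quadrilaterals}

For a square matrix $X$, let
\[
q(X)=\sum_{i_1,i_2,j_1,j_2\ \text{distinct}}X_{i_1j_1}X_{i_2j_1}X_{i_2j_2}X_{i_1j_2}.
\]
With $A^*=A-\wt A$, the IBM statistic $Q_n$ and its standardized form $\psi_n$ are
given by
\[
Q_n=q(A^*),\qquad C_n=q(A),\qquad \wt C_n=q(\wt A),\qquad
\psi_n=\frac{Q_n}{8(C_n+\wt C_n)^{1/2}},
\]
with $\psi_n=0$ if the denominator vanishes. The four factors in each term are
independent and off the diagonal, so $\E Q_n=q(\Delta)$ and $\E C_n=q(\Omega)$.

A {\it quadrilateral} $T$ is the edge set of a $4$-cycle in the complete graph. For
symmetric $X$ and an edge set $F$, write $X_F=\prod_{e\in F}X_e$. Each quadrilateral
is listed eight times in $q(X)$, so
\begin{equation}\label{quad}
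q(X)=8\sum_T X_T\qquad\text{if $X$ is symmetric}.
\end{equation}
For any $X$ with zero diagonal, its {\it dilation} $X^\flat$ satisfies
\begin{equation}\label{dil}
q(X^\flat)=2q(X),\qquad\text{where}\quad
X^\flat=\begin{pmatrix}0&X\\X'&0\end{pmatrix}.
\end{equation}
Indeed, a nonzero term of $q(X^\flat)$ has $i_1,i_2$ in one copy of
$\{1,\ldots,n\}$ and $j_1,j_2$ in the other. Each of the two choices contributes
$q(X)$, because the zero diagonal removes the terms where some $i$ and some $j$
are copies of the same node.

If $A$ is a directed network, then $A^\flat$ is an undirected network with
independent edges. By \eqref{dil}, dilating both networks multiplies $\psi_n$ by
$\sqrt2$. This is why the two limiting variances differ by a factor of two.

\subsection{Content}

Section~\ref{sec:main} states the theorems, numbered as in \citet{JKLM}, and
Section~\ref{sec:disc} is a brief discussion. Appendix~\ref{app:lem} proves three
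lemmas about $q$. Appendix~\ref{app:up} deduces the limiting null and the power, and
Appendix~\ref{app:low} proves the lower bounds.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, $\|P\|_{\max}$ for the largest entry of $P$, and $\circ$ for the
entrywise product. The constant $C$ does not depend on $n$ and may change from line
to line.

\section{Main results}\label{sec:main}

We first list the conditions. We then treat the DCMM, with the null and the power
before the lower bound, and finish with the directed-DCMM.

\subsection{The regularity conditions for DCMM and directed-DCMM}

For the limiting null and the power, each of the two networks is assumed to satisfy
\begin{gather}
\max\{\theta_{\max},\zeta_{\max}\}\to0,\qquad \|\theta\|=\|\zeta\|\to\infty,
\label{c1}\\
\|(\|\theta\|^{-2}\Pi'\Theta^2\Pi)^{-1}\|\le C,\quad
\|(\|\zeta\|^{-2}\Gamma'Z^2\Gamma)^{-1}\|\le C,\quad
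\|P\|\le C,\quad \min_kP_{kk}\ge 1/C. \label{c2}
\end{gather}
These are the standing conditions of \citet{JKLM}. Two of them come from their
identifiability conventions: $\|\theta\|=\|\zeta\|$ for the directed-DCMM, and
$P_{kk}=1$ for the DCMM. The rest of those conventions is not needed for the null
or the power.

\subsection{The limiting null and power of IBM for DCMM models}

\begin{thm}[Null behavior, DCMM]\label{t:null}
Let both networks follow the DCMM and satisfy \eqref{c1}--\eqref{c2}. Under $H_0$,
as $n\to\infty$:
\begin{enumerate}
\item[(1)] $\E Q_n=0$ and $\Var(Q_n)=(128+o(1))\,\E C_n$;
\item[(2)] $\E C_n=\tr(\Omega^4)+O(\|\theta\|^4\|\theta\|_4^4)$,
$\Var(C_n)\le C\,\tr(\Omega^4)(1+\|\theta\|_3^6)$, and $C_n/\E C_n\to1$ in
probability;
\item[(3)] $\psi_n\to N(0,1)$ in law.
\end{enumerate}
\end{thm}

Let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$. The IBM test rejects when
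$\psi_n\ge z_\alpha$, so its level tends to $\alpha$.

\begin{thm}[Power, DCMM]\label{t:alt}
Let both networks follow the DCMM and satisfy \eqref{c1}--\eqref{c2}, with $K$ and
$\wt K$ fixed. If $\delta_1^2/(\lambda_1+\tilde\lambda_1)\to\infty$, then:
\begin{enumerate}
\item[(1)] $\E Q_n=\tr(\Delta^4)+o(\|\theta+\tilde\theta\|^2\,\tr(\Delta^2))
=(1+o(1))\,\tr(\Delta^4)$, and
\[
\Var(Q_n)\le C\bigl(\tr(\Omega^4)+\tr(\wt\Omega^4)+[\tr(\Delta^2)]^3\bigr)
\le C\bigl(\|\theta\|^8+\|\tilde\theta\|^8+[\tr(\Delta^2)]^3\bigr);
\]
\item[(2)] $\psi_n\to\infty$ in probability, so the power at any fixed level tends
to $1$.
\end{enumerate}
\end{thm}

\subsection{The minimax lower bound for DCMM}\label{sec:lb}

Fix $K\ge1$, $c_0\in(0,1)$ and a positive sequence $\beta_n\to0$. The class
$\cM_n(K)$ consists of the DCMM matrices $\Omega$ for which $P$ is nonsingular and
irreducible with unit diagonal, every community has a pure node, and
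\begin{equation}\label{class}
\theta_{\max}\le K\beta_n,\quad \|\theta\|\ge\beta_n^{-1},\quad
c_0K^{-1}\le\|\Omega\|/\|\theta\|^2\le c_0^{-1}K,\quad \|P\|_{\max}\le c_0^{-1}.
\end{equation}

The alternative of \citet{JKLM} splits community $K$ at random. Given
$\sigma\in\{\pm1\}^n$, form $\check\Pi(\sigma)$ by appending a zero column to $\Pi$
and moving $\Pi_{iK}$ into it whenever $\sigma_i=-1$. Let
$H\in\mathbb{R}^{(K+1)\times K}$ be $I_K$ with its last row repeated, and let
$f=e_K-e_{K+1}$. For $\eps=\eps_n>0$, set
\begin{equation}\label{split}
\check P=HPH'+\eps ff',\qquad
\wt\Omega(\sigma)=\Theta\check\Pi(\sigma)\check P\check\Pi(\sigma)'\Theta .
\end{equation}

\begin{thm}[Least favorable configuration, DCMM]\label{t:lf}
Let $\Omega\in\cM_n(K)$ have $m_n$ pure nodes in community $K$. Suppose that
$\eps_n\|\theta\|\to0$, and draw $\sigma$ uniformly.
\begin{enumerate}
\item[(1)] Uniformly in $\sigma$, $\delta_1^2/(\lambda_1+\tilde\lambda_1)\to0$. For
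large $n$, $\wt\Omega(\sigma)$ meets every requirement of $\cM_n(K+1)$ except
possibly the one on pure nodes. That one holds with probability at least
$1-2^{1-m_n}$.
\item[(2)] The $\chi^2$-divergence of the law of $(A,\wt A)$ under
$(\Omega,\wt\Omega(\sigma))$, averaged over $\sigma$, from its law under
$(\Omega,\Omega)$ tends to $0$.
\end{enumerate}
\end{thm}

{\bf Remark 1}. \citet{JKLM} assert that $\wt\Omega(\sigma)\in\cM_n(K+1)$ with
probability $1-o(1)$, with no condition on $m_n$. Theorem~\ref{t:lf} gives this when
$m_n\to\infty$, and without a condition it can fail. Take $K=3$, constant $\theta$,
$P=(I+\mathbf{1}\mathbf{1}')/2$ and one pure node per community. Divide the other
nodes evenly between the memberships $(e_1+e_3)/2$ and $(e_2+e_3)/2$. With
probability tending to one, the cone generated by the rows of $\check\Pi$ has five
extreme rays: $e_1,e_2,e_3,e_1+e_4,e_2+e_4$, up to exchanging $e_3$ and $e_4$. The
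rows of $\wt\Omega$ are positive multiples of their images under an injective
linear map, so their cone also has five. In a four-community model with pure
nodes, however, that cone is generated by four rows.

\medskip
For $\rho_n>0$, define
\begin{align*}
\cS_n^*&=\{(\Omega,\Omega):\Omega\in\cM_n(K)\},\\
\cS_n&=\{(\Omega,\wt\Omega)\in\cM_n(K)\times\cM_n(K+1):
\delta_1^2\ge\rho_n(\lambda_1+\tilde\lambda_1)\}.
\end{align*}
So that there is a testing problem, the null class is understood to be nonempty.

\begin{thm}[Minimax lower bound, DCMM]\label{t:lb}
If $\rho_n\to0$, then, with the infimum over all tests $\phi$,
\begin{equation}\label{risk}
\inf_\phi\Bigl\{\sup_{\cS_n^*}\PP(\phi=1)+\sup_{\cS_n}\PP(\phi=0)\Bigr\}\to1 .
\end{equation}
\end{thm}

\subsection{Optimality of the IBM test for directed-DCMM}

\begin{thm}[Null behavior, directed-DCMM]\label{t:null-d}
Let both networks follow the directed-DCMM and satisfy \eqref{c1}--\eqref{c2}. Under
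$H_0$, as $n\to\infty$:
\begin{enumerate}
\item[(1)] $\E Q_n=0$ and $\Var(Q_n)=(64+o(1))\,\E C_n$;
\item[(2)] $\E C_n=\tr([\Omega\Omega']^2)
+O(\|\theta\|^4\|\zeta\|_4^4+\|\zeta\|^4\|\theta\|_4^4)\asymp\|\theta\|^8$,
$\Var(C_n)\le C\|\theta\|^8(1+\|\theta\|_3^6+\|\zeta\|_3^6)$, and
$C_n/\E C_n\to1$ in probability;
\item[(3)] $\psi_n\to N(0,1/2)$ in law.
\end{enumerate}
\end{thm}

Accordingly, the directed test rejects when $\sqrt2\,\psi_n\ge z_\alpha$.

\begin{thm}[Power, directed-DCMM]\label{t:alt-d}
Theorem~\ref{t:alt} holds for the directed-DCMM, with $\Delta^2,\Omega^2,\wt\Omega^2$
replaced by $\Delta\Delta',\Omega\Omega',\wt\Omega\wt\Omega'$ inside the traces.
\end{thm}

Let $a$ and $b$ be the last columns of $\Theta\Pi$ and $Z\Gamma$, and fix
$c_0,c_1,c_2\in(0,1)$. The class $\cM_n^{dir}(K)$ consists of the matrices
\eqref{model} with $P_{KK}=1$ and
\begin{equation}\label{class-d}
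\begin{gathered}
\max\{\theta_{\max},\zeta_{\max}\}\le K\beta_n,\qquad
\min\{\|\theta\|,\|\zeta\|\}\ge(K\beta_n)^{-1},\qquad \|P\|_{\max}\le K/c_1,\\
\frac{c_0}{K}\le\frac{\|\Omega\|}{\|\theta\|\|\zeta\|}\le\frac{K}{c_0},\qquad
\min\Bigl\{\frac{\|a\|}{\|\theta\|},\frac{\|b\|}{\|\zeta\|}\Bigr\}
\ge\frac{c_2}{K2^{K/2}} .
\end{gathered}
\end{equation}

\begin{thm}[Minimax lower bound, directed-DCMM]\label{t:lb-d}
Theorem~\ref{t:lb} holds with $\cM_n^{dir}$ in place of $\cM_n$ in the definitions of
$\cS_n^*$ and $\cS_n$.
\end{thm}

The proof also gives the directed counterpart of Theorem~\ref{t:lf}. Both models
therefore have the same phase transition.

{\it Possibility}. If $\delta_1^2/(\lambda_1+\tilde\lambda_1)\to\infty$ and the level
decreases to zero slowly enough, both error probabilities of the IBM test vanish.

{\it Impossibility}. Every $\Omega$ in the class has a random alternative with
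$\delta_1^2/(\lambda_1+\tilde\lambda_1)\to0$ against which the two error probabilities
of any test add up to at least $1-o(1)$.

\section{Discussion}\label{sec:disc}

The proofs show how little of the block structure matters for the upper bounds.
The limiting null needs only a vector $w$ with
$\Omega_{ij}+\wt\Omega_{ij}\le w_iw_j$, $w_{\max}\to0$ and
$\|w\|^2\asymp\lambda_1+\tilde\lambda_1\to\infty$. The power analysis uses low rank
only through $\|\Delta\|_F\le C\delta_1$. We have not studied the boundary regime,
where $\delta_1^2/(\lambda_1+\tilde\lambda_1)$ has a finite positive limit, or the
higher-order versions of IBM.

\appendix

\section{Three lemmas on quadrilateral sums}\label{app:lem}

Let $w\in[0,1]^n$ with $L:=\|w\|^2\ge1$. Let $X$ be a random matrix with zero
diagonal, entries in $\{-1,0,1\}$, and $\E|X_{ij}|\le w_iw_j$. Either $X$ is
symmetric with independent entries above the diagonal, and we put $\kappa=8$, or all
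its entries are independent, and we put $\kappa=4$.

\begin{lemma}[Gaussian moments]\label{lem:clt}
Suppose $\E X=0$. Let $V_{ij}=\E X_{ij}^2$ and $g\sim N(0,1)$. Then
$s^2:=\Var\,q(X)=\kappa\,q(V)$, and for every $k\ge1$,
\[
\bigl|\E\,q(X)^k-\E(sg)^k\bigr|\le C_kL^{2k-1},
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{lemma}[Variance]\label{lem:var}
$\Var\,q(X)\le C\min\{L^4(1+\|w\|_3^6),\ L^4+\|\E X\|_F^6\}$.
\end{lemma}

\begin{lemma}[Repeated indices]\label{lem:rep}
If $|M_{ij}|\le w_iw_j$ for all $i,j$, then
\[
\bigl|q(M)-\tr([MM']^2)\bigr|\le
6\min\{L^2\|w\|_4^4,\ w_{\max}^2L\|M\|_F^2\}.
\]
\end{lemma}

Replacing $(X,w)$ by $(X^\flat,(w,w))$ doubles each of $q(X)$, $q(V)$, $L$,
$\|w\|_3^3$ and $\|\E X\|_F^2$. So it suffices to prove the first two lemmas for
symmetric $X$, where \eqref{quad} applies.

Both proofs use one counting inequality. With $p(F)=\prod_{ij\in F}w_iw_j$,
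\begin{equation}\label{count}
\sum_{(T_1,\ldots,T_k)\text{ spanning at most $m$ nodes}}
p(T_1\cup\cdots\cup T_k)\le m^{4k+1}L^m .
\end{equation}
To see this, let $U$ be the set of nodes spanned. Each of them has degree at least
two in the union, so the summand is at most $\prod_{u\in U}w_u^2$. A given $U$ is
spanned by at most $m^{4k}$ tuples, and
$\sum_{|U|=j}\prod_{u\in U}w_u^2\le L^j\le L^m$ for $1\le j\le m$.

\subsection{Proof of Lemma~\ref{lem:clt}}

Put $v_T=\E X_T^2\le p(T)\le1$. The $X_T$ are centered and uncorrelated, since of two
distinct quadrilaterals each has an edge that the other lacks. Hence
$s^2=64\sum_Tv_T=8q(V)$. Take independent $Y_T\sim N(0,v_T)$, so that $8\sum_TY_T$ has
the law of $sg$. We expand the $k$-th moments of $\sum_TX_T$ and $\sum_TY_T$ and
compare, for each tuple $(T_1,\ldots,T_k)$, the terms
\[
x=\E[X_{T_1}\cdots X_{T_k}]\qquad\text{and}\qquad y=\E[Y_{T_1}\cdots Y_{T_k}].
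\]
If some edge lies in only one $T_r$, then $x=0$; moreover $T_r$ is not repeated, so
$y=0$. Otherwise every node of the tuple lies in at least two of the $T_r$, and the
tuple spans at most $2k$ nodes.

Suppose it spans exactly $2k$, so that each node lies in exactly two of the $T_r$.
If $u$ lies in $T_r$ and $T_t$, both edges of $T_r$ at $u$ must belong to $T_t$. So
the neighbors of $u$ on $T_r$ also lie in $T_r$ and $T_t$, and going round $T_r$ gives
$T_r=T_t$. The tuple thus consists of node-disjoint quadrilaterals, each listed
twice, and $x=y$.

Suppose it spans at most $2k-1$ nodes, and let $F=T_1\cup\cdots\cup T_k$. Then
$|x|\le\prod_{e\in F}\E|X_e|\le p(F)$. Also $y=0$ unless every $T_r$ is repeated, in
which case $|y|\le C_k\prod v_T\le C_kp(F)$, the product being over the distinct
members of the tuple. By \eqref{count}, these tuples contribute at most
$C_kL^{2k-1}$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

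Let $B_{ij}=|\E X_{ij}|$. By independence,
\[
\Cov(X_T,X_{T'})=\Bigl(\prod_{e\in T\cap T'}\E X_e^2-\prod_{e\in T\cap T'}(\E X_e)^2\Bigr)
\prod_{e\in T\triangle T'}\E X_e .
\]
This vanishes if $T\cap T'=\emptyset$. In absolute value it is always at most
$p(T\cap T')B_{T\triangle T'}\le p(T\cup T')$.

If $T\cap T'$ is a single edge $ij$, the remaining edges form two paths of length
three from $i$ to $j$. If it is a path $iuj$, they form two paths of length two from
$i$ to $j$, and summing over $u$ gives a factor $L$. For any other nonempty
intersection, $T$ and $T'$ have the same four nodes and \eqref{count} applies.
Therefore
\[
\Var\,q(X)\le C\Bigl(L^4+\sum_{i,j}w_iw_j\bigl[(B^3)_{ij}^2+L(B^2)_{ij}^2\bigr]\Bigr).
\]
Since $(B^\ell)_{ij}\le L^{\ell-1}w_iw_j$, the sum is at most $2L^4\|w\|_3^6$. Since
$w_iw_j\le1$, it is also at most $\|B\|_F^6+L\|B\|_F^4\le2\|B\|_F^6+L^3$. \qed

\subsection{Proof of Lemma~\ref{lem:rep}}

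The difference is the sum of $M_{i_1j_1}M_{i_2j_1}M_{i_2j_2}M_{i_1j_2}$ over the
quadruples in which two indices coincide. There are six possible coincidences. A
term is at most $w_{i_1}^2w_{i_2}^2w_{j_1}^2w_{j_2}^2$ in absolute value, which gives
the first bound.

A term is also at most $\frac12(M_{i_1j_1}^2M_{i_2j_2}^2+M_{i_1j_2}^2M_{i_2j_1}^2)$.
Exchanging $j_1$ and $j_2$, we need only sum $M_{i_1j_1}^2M_{i_2j_2}^2$ over the same
quadruples. Under each coincidence one of these two factors runs along a row, a
column or the diagonal, where its sum is at most $w_{\max}^2L$. The other sums to at
most $\|M\|_F^2$. \qed

\section{Proof of Theorems~\ref{t:null}--\ref{t:alt} and
\ref{t:null-d}--\ref{t:alt-d}}\label{app:up}

We treat both models together, with $\kappa=8$ for the DCMM and $\kappa=4$ for the
directed-DCMM. Let $w=C_0(\theta+\zeta+\tilde\theta+\tilde\zeta)$, where the constant
$C_0^2$ bounds the entries of $P$ and $\wt P$. Then
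$\Omega_{ij}+\wt\Omega_{ij}\le w_iw_j$, $w_{\max}\to0$ and $L\to\infty$. For large $n$,
the lemmas therefore apply to $X=A,\wt A,A^*$ and to $M=\Omega,\wt\Omega,\Delta$.

Recall that $a,b$ are the last columns of $\Theta\Pi,Z\Gamma$. Entrywise,
$P_{KK}\,ab'\le\Omega\le C_0^2\,\theta\zeta'$. As $\|a\|^2$ and $\|b\|^2$ are diagonal
entries of $\Pi'\Theta^2\Pi$ and $\Gamma'Z^2\Gamma$, both are at least $\|\theta\|^2/C$
by \eqref{c2}. Hence $\|\theta\|^2/C\le\lambda_1\le\|\Omega\|_F\le C\|\theta\|^2$. Since
$\lambda_1^4\le\tr([\Omega\Omega']^2)\le\|\Omega\|_F^4$, and likewise for $\wt\Omega$,
\begin{equation}\label{orders}
\tr([\Omega\Omega']^2)\asymp\|\theta\|^8,\qquad
\tr([\wt\Omega\wt\Omega']^2)\asymp\|\tilde\theta\|^8,\qquad
L\asymp\|\theta+\tilde\theta\|^2\asymp\lambda_1+\tilde\lambda_1 .
\end{equation}
Lemmas~\ref{lem:rep} and~\ref{lem:var} give
\begin{equation}\label{Cn}
\E C_n=\tr([\Omega\Omega']^2)+O(L^2\|w\|_4^4),\qquad
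\Var(C_n)\le CL^4(1+\|w\|_3^6),
\end{equation}
and likewise for $\wt C_n$. As $\|w\|_4^4\le\|w\|_3^3\le L$, the remainder and the
standard deviation are both $O(L^3)$. So, under either hypothesis,
\begin{equation}\label{den}
\E[C_n+\wt C_n]\asymp L^4,\qquad C_n-\E C_n=O_P(L^3),\qquad
\wt C_n-\E\wt C_n=O_P(L^3).
\end{equation}

\subsection{Proof of Theorems~\ref{t:null} and~\ref{t:null-d}}

Under $H_0$ we may use the same parameters for both networks. Then
$w=2C_0(\theta+\zeta)$ and $L\asymp\|\theta\|^2=\|\zeta\|^2$, and part (2) is
\eqref{orders}--\eqref{den}.

The matrix $A^*$ is centered, so $\E Q_n=0$. Uniformly in $i\ne j$, its entries have
variance $2\Omega_{ij}(1-\Omega_{ij})=(2+o(1))\Omega_{ij}$. Lemma~\ref{lem:clt} gives
$s^2=\Var(Q_n)=(16\kappa+o(1))\,\E C_n$, which is part (1).

In particular $s\asymp L^2$. By the same lemma, each moment of $Q_n/s$ is within
$O(1/L)$ of that of $N(0,1)$, so $Q_n/s\to N(0,1)$ in law. By \eqref{den},
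$s^2/[64(C_n+\wt C_n)]\to\kappa/8$ in probability. Slutsky's theorem yields
$\psi_n\to N(0,\kappa/8)$, which is part (3). \qed

\subsection{Proof of Theorems~\ref{t:alt} and~\ref{t:alt-d}}

Lemmas~\ref{lem:rep} and~\ref{lem:var} give
\[
\E Q_n=\tr([\Delta\Delta']^2)+o(L\|\Delta\|_F^2),\qquad
\Var(Q_n)\le C(L^4+\|\Delta\|_F^6).
\]
We have $\|\Delta\|_F^2=\tr(\Delta\Delta')\le(K+\wt K)\delta_1^2$ and
$\tr([\Delta\Delta']^2)\ge\delta_1^4$. By assumption and \eqref{orders},
$L=o(\delta_1^2)$. Together with \eqref{orders}, this proves part (1).

Since $\delta_1\to\infty$, it also shows that $\Var(Q_n)=o(\delta_1^8)$. With
probability tending to one, therefore, $Q_n\ge\delta_1^4/2$ and, by \eqref{den},
$0<C_n+\wt C_n\le CL^4$. On this event $\psi_n\ge\delta_1^4/(CL^2)\to\infty$. \qed

\section{Proof of Theorems~\ref{t:lf}--\ref{t:lb} and~\ref{t:lb-d}}\label{app:low}

Again we treat both models together. Let $\Omega$ belong to $\cM_n(K)$ or
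$\cM_n^{dir}(K)$, and suppose $\eps^2\|\theta\|\|\zeta\|\to0$, so that $\eps\to0$. In the
undirected case let $\tau=\sigma$. In the directed case let $\tau$ be an independent
copy of $\sigma$, and build $\check\Gamma(\tau)$ from $\Gamma$ as $\check\Pi(\sigma)$
was built from $\Pi$. We have $\check\Pi H=\Pi$ and $\Theta\check\Pi f=\sigma\circ a$,
and likewise for $\check\Gamma$. With $\check P$ as in \eqref{split},
\begin{equation}\label{pert}
\wt\Omega:=\Theta\check\Pi\check P\check\Gamma'Z
=\Omega+\eps(\sigma\circ a)(\tau\circ b)',\qquad \delta_1=\eps\|a\|\|b\| .
\end{equation}
As $P_{KK}=1$ and $\beta_n\to0$, we have $a_ib_j\le\Omega_{ij}\le1/2$ for large $n$, so
the entries of $\wt\Omega$ lie in $[0,1]$.

\subsection{Proof of Theorem~\ref{t:lf} and its directed counterpart}\label{app:lf}

{\it Part (1)}. Since $\lambda_1\ge c_0K^{-1}\|\theta\|\|\zeta\|$, \eqref{pert} gives
$\delta_1^2/\lambda_1\to0$ and $\tilde\lambda_1/\lambda_1\to1$.

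To normalize the parameters, let $D=\diag(1,\ldots,1,\sqrt{1+\eps},\sqrt{1+\eps})$ and
$\wt P=D^{-1}\check PD^{-1}$. Write $\Theta\check\Pi D=\wt\Theta\wt\Pi$ and
$Z\check\Gamma D=\wt Z\wt\Gamma$, where the rows of $\wt\Pi$ and $\wt\Gamma$ sum to one.
The last two diagonal entries of $\wt P$ equal $1$, and
\[
\|\wt P\|_{\max}\le\|P\|_{\max},\qquad
1\le\tilde\theta_i/\theta_i\le\sqrt{1+\eps},\qquad
1\le\tilde\zeta_i/\zeta_i\le\sqrt{1+\eps}.
\]
Passing from $K$ to $K+1$ leaves room for factors $1+o(1)$. So for large $n$ all the
inequalities in \eqref{class} or \eqref{class-d} hold for $\wt\Omega$ with $K+1$,
except possibly the last one in \eqref{class-d}.

For that one, the last column of $\wt\Theta\wt\Pi$ has squared norm
$(1+\eps)\sum_{i:\sigma_i=-1}a_i^2$. In the directed class $a_{\max}/\|a\|\to0$, so by
Chebyshev's inequality this is $(\frac12+o_P(1))\|a\|^2$. The same holds for $b$. The
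required squared ratio shrinks by the factor $\frac12(\frac K{K+1})^2<\frac12$, so
$\wt\Omega\in\cM_n^{dir}(K+1)$ with probability $1-o(1)$.

In the undirected case, $\wt P$ inherits the unit diagonal and irreducibility from
$P$. It is nonsingular because $\check P=[H,f]\,\diag(P,\eps)\,[H,f]'$ and $[H,f]$ is
invertible. Pure nodes stay pure. Hence every community has one unless $\sigma$ is
constant on the $m_n$ pure nodes of community $K$, which has probability $2^{1-m_n}$.

{\it Part (2)}. The first network has the same law under both hypotheses, so only
the second matters. For $i\neq j$, with $0/0=0$, put
\[
R_{ij}=\frac{(\eps a_ib_j)^2}{\Omega_{ij}(1-\Omega_{ij})}\le2\eps^2a_ib_j,
\qquad\text{and}\qquad R_{ii}=0 .
\]
In the directed case, replace the network and $R$ by their dilations, and write
$\sigma$ for $(\sigma,\tau)$. In both cases we now have an undirected network with one
independent sign per node, and $\eta:=\|R\|_F\le3\eps^2\|\theta\|\|\zeta\|\to0$. Let
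$\bar\sigma$ be an independent copy of $\sigma$. Then, once $\eta<1$,
\begin{align*}
1+\chi^2&=\E\prod_{i<j}\bigl(1+R_{ij}\sigma_i\sigma_j\bar\sigma_i\bar\sigma_j\bigr)
=\sum_{F\text{ even}}R_F\\
&\le\prod_{\text{cycles }T}(1+R_T)
\le\exp\Bigl(\sum_{\ell\ge3}\tr(R^\ell)\Bigr)
\le\exp\Bigl(\frac{\eta^3}{1-\eta}\Bigr)\to1 .
\end{align*}
The first equality is the second moment of the likelihood ratio, computed edge by
edge. In the second, averaging over the signs keeps exactly the edge sets $F$ with
all degrees even. Such a set is an edge-disjoint union of cycles (remove one cycle
at a time), which gives the first inequality. The last two use $1+x\le e^x$ and
$\tr(R^\ell)\le\eta^\ell$. \qed

\subsection{Proof of Theorems~\ref{t:lb} and~\ref{t:lb-d}}

Take $\theta_i=\zeta_i=K\beta_n$ for all $i$, $P=(I+\mathbf{1}\mathbf{1}')/2$ and
$\Gamma=\Pi$. Let node $k$ be pure in community $k$ for $k<K$, and let all other nodes
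be pure in community $K$. This $\theta$ is the largest that the class allows. As the
class is nonempty, it meets the lower bound on $\|\theta\|$. Moreover
\[
(1-K/n)\|\theta\|^2\le\|a\|^2\le\lambda_1\le\|\theta\|^2,
\]
so $\Omega$ belongs to the class for large $n$. It has $m_n=n-K+1\to\infty$.

Choose $\eps=2\sqrt{\rho_n}/\|\theta\|$. Then $\eps\|\theta\|\to0$, and by \eqref{pert},
$\delta_1^2/(\lambda_1+\tilde\lambda_1)=(2+o(1))\rho_n$. By Section~\ref{app:lf},
$(\Omega,\wt\Omega)\in\cS_n$ with probability $1-o(1)$. Let $\PP_0$ be the law of the
data under $(\Omega,\Omega)$, and let $\PP_1$ be the mixture over the signs. Total
variation is at most $\frac12\sqrt{\chi^2}$, so uniformly in $\phi$,
\[
\sup_{\cS_n^*}\PP(\phi=1)+\sup_{\cS_n}\PP(\phi=0)
\ge\PP_0(\phi=1)+\PP_1(\phi=0)-o(1)\ge1-\tfrac12\sqrt{\chi^2}-o(1).
\]
The right side tends to $1$, and the test $\phi\equiv0$ has risk $1$. This proves
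\eqref{risk}. \qed

\end{document}
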